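\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PSPACE}{\textnormal{\textsc{PSpace}}}
\newcommand{\EXP}{\textnormal{\textsc{ExpTime}}}
\newcommand{\NEXP}{\textnormal{\textsc{NExpTime}}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\hs}{\heartsuit}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Null}{\mathsf{Null}}
\newcommand{\Part}{\mathsf{Part}}
\newcommand{\Const}{\mathsf{Const}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Both}{\mathsf{Both}}
\newcommand{\Step}{\mathsf{Step}}

\title{Integral Modalities and the Limits of\\ Non-Expansive Quantitative Logic}
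\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative modal logics over Markov chains evaluate a modal formula by integrating the truth values of its argument over the successor states. The standard choices are the expectation (\emph{probably}) and the Sugeno integral (\emph{generally}). Over the non-expansive propositional base, a generic coalgebraic criterion has recently placed the logic of \emph{generally} in \PSPACE. We investigate how far this result extends among the copula-based integrals with respect to continuously distorted probabilities, a family that includes both modalities, their mixtures, and Choquet integrals. We assume that the integral is specified by a function definable in an o-minimal structure, for instance a semialgebraic function. We show that every such modality, other than the Sugeno integrals and the expectation, has a \NEXP-hard satisfiability problem for non-strict truth bounds, and that the coalgebraic criterion can hold only for Sugeno integrals. Moreover, for every such modality other than the expectation, satisfiability under general concept inclusions is undecidable. For \emph{generally}, this holds even over the Zadeh base, so the criterion does not extend to general TBoxes. Finally, over the \L{}ukasiewicz base, satisfiability for \emph{generally} is \NEXP-complete when non-strict bounds are allowed.
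\end{abstract}

\section{Introduction}

In a quantitative modal logic, formulas take truth values in the unit interval, and a modality condenses the values found at the successors of a state into a single number. When successors are drawn at random, choosing a modality amounts to choosing a notion of integral. The expectation yields the modality \emph{probably}, which underlies the characteristic logic of the Kantorovich behavioural distance~\cite{BW05}. The Sugeno integral~\cite{Sugeno74} yields the modality \emph{generally}~\cite{SP11}, which plays the same role for the L\'evy-Prokhorov distance~\cite{WildEA26}. Many other integrals are in use in aggregation and decision theory. One may, for instance, average over the worse half of the outcomes only, or interpolate between the two integrals just mentioned.

The cost of reasoning also depends on the propositional connectives. Gebhart, Schr\"oder and Wild~\cite{GSW25,GSW27} advocate the \emph{non-expansive base}, which consists of minimum, negation and shifts by rational constants, and omits the addition of truth values available in \L{}ukasiewicz logic. They give a criterion, phrased in terms of \emph{modal co-rules}, under which satisfiability over this base is in \PSPACE, and verify it for \emph{generally}~\cite{GSW27}. This raises two questions. First, how much of the tractability is owed to non-expansiveness, and how much to the particular integral? Second, as asked in~\cite[Section~7]{GSW27}, is there a generic algorithm for reasoning under TBoxes, perhaps matching the \EXP{} bound for non-expansive fuzzy $\ALC$~\cite{GSW25}?

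We address both questions for the \emph{integral modalities}. Such a modality is given by a probability measure on the unit square, and returns the measure of the region below the survival function of its argument. We require the first marginal to be uniform, the second to be atomless, and the distribution function to be \emph{tame}, that is, definable in an o-minimal structure. Our results are as follows.
\begin{itemize}
\item Every tame integral modality that is neither a Sugeno integral nor the expectation has a \NEXP-hard satisfiability problem over the non-expansive base. This includes modalities that are themselves non-expansive, such as every proper convex combination of \emph{generally} and \emph{probably}.
\item Among the integral modalities that are semialgebraic over $\mathbb Q$, the co-rule criterion holds precisely for the Sugeno integrals.
\item For every tame integral modality other than the expectation, satisfiability under TBoxes is undecidable. Here, as in~\cite{GSW25}, a TBox consists of inclusions between formulas. The case of \emph{generally} answers the second question in the negative.
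\item Over the \L{}ukasiewicz base, the logic of \emph{generally} is \NEXP-complete.
\end{itemize}
Satisfiability is understood as in~\cite{GSW27}, with both strict and non-strict bounds on truth values; our lower bounds use non-strict ones. We make no claim about the complexity of the expectation itself.

The main obstacle to a lower bound is that the non-expansive base compares truth values only with constants. We overcome it by combining two features of an integral. It may \emph{add} values found at different successors, which all our modalities do except the Sugeno integrals. It may also be \emph{non-linear} in the probabilities, which all are except the expectation. When both features are present, finitely many comparisons with constants force a formula to take one and the same, otherwise unconstrained, value on almost all of the probability mass. Truth values then become real-valued registers that can be compared and handed on to successors.

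\paragraph*{Related Work}
Integral modalities are the copula-based integrals of Klement, Mesiar and Pap~\cite{KMP10}, taken with respect to distorted probabilities; in decision theory, such functionals are known as measure representations~\cite{GJ88,Segal93}. The equation behind our constancy test is an instance of comonotonic modularity~\cite{CM13}. Sugeno modalities for general coalgebras are studied by Forster et al.~\cite{ForsterEA26}. Over the \L{}ukasiewicz base, Schr\"oder and Pattinson~\cite{SP11} bound strict satisfiability by \NEXP{} for \emph{generally} and by \textsc{ExpSpace} for \emph{probably}. Our \PSPACE{} bound is a direct adaptation of~\cite{GSW27}, and our argument against co-rule schemes extends the one given there for \emph{probably}. Storing data in truth values and transferring it to successors is the standard route to undecidability in fuzzy description logics~\cite{CS11,BDP15}. In that work, the arithmetic comes from a t-norm, whereas here it has to be extracted from the modality. We also use recursive doubling~\cite{Savitch70} and the representation of stacks in a Cantor set~\cite{SS95}.

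\paragraph*{Organization}
Section~\ref{sec:logic} defines integral modalities and states the main theorem. Section~\ref{sec:tests} develops basic tests on successor distributions and settles the scope of co-rules. The constancy test is constructed in Section~\ref{sec:const} and turned into arithmetic in Section~\ref{sec:arith}. Sections~\ref{sec:nexp} and~\ref{sec:tbox} contain the reductions, and Section~\ref{sec:cases} discusses instances.

\section{Integral Modalities}\label{sec:logic}

\paragraph*{Syntax}
Formulas of the logic $\Lg(\hs)$ are given by
\[
\phi,\psi ::= 0\mid p\mid\neg\phi\mid\phi\ominus c\mid\phi\land\psi\mid\hs\phi,
\]
where $p$ ranges over infinitely many atoms and $c$ over the rationals in $[0,1]$, written in binary. Rational constants, $\phi\lor\psi$ and $\phi\oplus c=\neg(\neg\phi\ominus c)$ are abbreviations. We \emph{clip} $\phi$ to a rational interval $[a,b]$ by forming $(\phi\lor a)\land b$.

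\paragraph*{Semantics}
A model assigns to each of its states a discrete probability distribution on states and a value in $[0,1]$ for each atom. The connectives $\neg$, $\ominus c$ and $\land$ denote $1-x$, $\max(0,x-c)$ and minimum. When a state is understood, we write $P$ for its successor distribution, and use a formula to denote its value at that state or, inside $P$, its value at a random successor.

Let $\nu$ be a Borel probability measure on $[0,1]^2$ whose first marginal is uniform and whose second marginal is atomless. Put
\[
C(x,u)=\nu([0,x]\times[0,u]),\qquad h(u)=C(1,u).
\]
Thus $h$ is continuous and non-decreasing, with $h(0)=0$ and $h(1)=1$. Let $k(\alpha,\cdot)$ be the right-continuous conditional distribution function of the second coordinate given that the first is~$\alpha$, so that $C(x,u)=\int_0^x k(\alpha,u)\,d\alpha$.

\begin{defn}
The \emph{integral modality} given by $\nu$ is interpreted by
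\[
\hs\phi=\nu\{(\alpha,u)\mid u\le P(\phi\ge\alpha)\}=\int_0^1 k\bigl(\alpha,P(\phi\ge\alpha)\bigr)\,d\alpha .
\]
It is \emph{tame} if $C$ is definable, with parameters, in an o-minimal expansion of the real field. It is a \emph{Sugeno modality} if $C(x,u)=\min(x,h(u))$ for all $x,u$.
\end{defn}

\begin{example}\label{ex:basic}
For $C(x,u)=xu$ we have $k(\alpha,u)=u$, and $\hs$ is the expectation~$\E$. For a Sugeno modality, $k(\alpha,u)=[h(u)\ge\alpha]$, where brackets denote indicators, and so $\hs\phi=\sup_\alpha\min(\alpha,h(P(\phi\ge\alpha)))$. Taking $h(u)=u$ gives \emph{generally}, written~$\G$. As a running example we use $k(\alpha,u)=u^2$, for which $\hs\phi$ is the expected minimum of $\phi$ over two independently drawn successors.
\end{example}

For a Sugeno modality and ${\rhd}\in\{>,\ge\}$, we have
\begin{equation}\label{eq:sugeno}
\hs\phi\rhd c\iff h(P(\phi\rhd c))\rhd c,
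\end{equation}
as shown for $\G$ in~\cite{GSW27}. Indeed, $\alpha\mapsto h(P(\phi\ge\alpha))$ is non-increasing and left-continuous, with right limit $h(P(\phi>c))$ at $c$, and it is at least $\alpha$ precisely on $[0,\hs\phi]$.

We use tameness mostly through the following lemma, proved in the appendix.

\begin{lemma}\label{lem:cells}
If $\hs$ is tame, then $k$ can be chosen definable and such that the following holds. Up to finitely many points, $[0,1]$ is a finite disjoint union of open intervals, the \emph{columns}. Over each column there are continuous curves $0=\gamma_0<\dots<\gamma_r=1$ such that on the open \emph{bands} between them, $k$ is twice continuously differentiable and $\partial k/\partial u$ is the density of~$\nu$. For $\alpha$ in a column, $k(\alpha,0)=0$ and $\lim_{u\uparrow1}k(\alpha,u)=1$.
\end{lemma}

\paragraph*{Reasoning problems}
A \emph{sequent} is a finite set of constraints $\phi\in I$, where $I$ is an interval with rational endpoints. It is \emph{satisfiable} if it holds at some state of some model. A \emph{TBox} is a finite set of inclusions $\phi\sqsubseteq\psi$. Satisfiability under a TBox refers to the models in which $\phi\le\psi$ holds at every state for each of these inclusions.

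\paragraph*{Co-rules}
We recall the criterion of~\cite[Sections~4 and~5]{GSW27} for our setting. A \emph{premise} imposes one interval constraint on $\hs v$ for each $v$ in a finite set $V$ of variables. A \emph{co-rule} for it has finitely many \emph{conclusions}, each a product of intervals in $[0,1]^V$. A valuation $X\to[0,1]^V$ on a nonempty set \emph{realizes} the conclusions that its image meets. The co-rule is \emph{sound} if for every valuation realizing all conclusions, some distribution on $X$ satisfies the premise. A set of co-rules is \emph{complete} if every valuation that satisfies the premise under some distribution realizes all conclusions of one of the co-rules. A \emph{co-rule scheme} computably provides a finite complete set of sound co-rules for each premise. The logic is \emph{polynomial-space bounded} if it has a scheme with at most exponentially many co-rules and conclusions, individually computable in polynomial space, whose endpoints lie in the additive group generated by $1$ and the endpoints of the premise. By the main theorem of~\cite{GSW27}, satisfiability is then in \PSPACE, also in the presence of atoms.

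\begin{theorem}\label{thm:main}
Let $\hs$ be a tame integral modality.
\begin{enumerate}
\item\label{it:pspace} If $\hs$ is a Sugeno modality and $h$ is semialgebraic over $\mathbb Q$, then $\Lg(\hs)$ is polynomial-space bounded, so satisfiability is in \PSPACE.
\item\label{it:corule} If $\hs$ is not a Sugeno modality, then $\Lg(\hs)$ has no co-rule scheme.
\item\label{it:nexp} If $\hs$ is neither a Sugeno modality nor $\E$, then satisfiability in $\Lg(\hs)$ is \NEXP-hard, already for sequents of the form $\{\theta\in[1,1]\}$.
\item\label{it:tbox} If $\hs$ is not $\E$, then satisfiability under TBoxes in $\Lg(\hs)$ is undecidable, already for modal depth one.
\end{enumerate}
\end{theorem}

Part~\ref{it:pspace} is proved in the appendix. From now on, we fix a tame integral modality~$\hs$. Our reductions depend on $\hs$ only through finitely many rational numbers, so $C$ need not be computable.

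\section{One-Step Tests}\label{sec:tests}

A \emph{test} is a finite set of bounds $\phi\ge c$ or $\phi\le c$ with $c$ rational. These bounds are equivalent to $\phi\oplus(1-c)=1$ and $\neg\phi\oplus c=1$, respectively, so a test amounts to a single condition $\theta=1$ in which the formula of each bound occurs once. A \emph{specification} consists of a test and finitely many \emph{equations} $\phi=\psi$. A test or specification \emph{forces} a property if the property holds at every state that satisfies it.

Our constructions use \emph{auxiliary} atoms, chosen fresh at each use. Each is evaluated either only at the current state or only at its successors. When building models, we represent a finitely supported distribution by a partition of $[0,1)$ into intervals, so that values at successors become step functions. A specification \emph{can be met} if it holds for some choice of numbers and step functions for its auxiliary atoms. Specifications with disjoint auxiliary atoms that can be met separately can be met together: We pass to a common refinement of the partitions, replacing successors with copies that differ only in auxiliary atoms.

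For some integral modalities, $\hs\phi=1$ does not imply that $\phi=1$ almost surely. So even splitting the successors into equally likely parts needs an argument.

\begin{lemma}\label{lem:part}
Let $\varepsilon\in(0,\frac14]$ be rational. Call a value \emph{low} if it is below $\varepsilon$, and \emph{high} if it is above $1-\varepsilon$.
\begin{enumerate}
\item There is a test $\Null(\phi)$ that forces $\phi$ to be low almost surely, and can be met if $\phi=0$ at all successors.
\item For all sufficiently large $N$, there is a test $\Part(p_1,\dots,p_N)$ forcing that almost surely one $p_i$ is high and the others are low, and that each \emph{cell} $A_i=\{p_i\text{ high}\}$ has probability~$1/N$. It can be met if the $p_i$ are the indicators of a partition into equally likely sets.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H(u)=C(\varepsilon,u)$ increases continuously from $0$ to $\varepsilon$, and by o-minimality only finitely many of its fibres have more than one point. Choose a rational $c\in(0,\varepsilon)$ with $H^{-1}(c)=\{u_0\}$. Let $\Ev(\phi)$ be the test
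\[
\hs(\phi\land\varepsilon)=c,\qquad\hs(\phi\ominus(1-\varepsilon))=c .
\]
The first modal value is at least $H(P(\phi\ge\varepsilon))$, and the second is at most $H(P(\phi>1-\varepsilon))$. So the test forces $P(\phi\ge\varepsilon)\le u_0\le P(\phi>1-\varepsilon)$. Hence $\phi$ is almost surely low or high, and is high with probability~$u_0$. Conversely, the indicator of any event of probability $u_0$ satisfies~$\Ev$.

Let $\Null(\phi)$ consist of $\Ev(q)$, $\Ev(q\lor\phi)$ and $\Ev(q\land\neg\phi)$, with $q$ auxiliary. The events on which these three formulas are high are nested and equally likely, so they agree almost surely. Thus $\phi$ is low both where $q$ is low and where $q$ is high.

Let $\Part$ consist of $\Null(\neg\bigvee_ip_i)$ and, for all $i\ne j$, of
\[
\Null(p_i\land p_j),\quad\Null(q_{ij}\land(p_i\lor p_j)),\quad\Ev(q_{ij}\lor p_i),\quad\Ev(q_{ij}\lor p_j).
\]
Then the cells form a partition almost surely, and $P(A_i)=u_0-P(q_{ij}\text{ high})=P(A_j)$. If $1/N\le\min(u_0,1-u_0)$, we meet the test by letting $q_{ij}$ indicate an event of probability $u_0-1/N$ disjoint from $A_i\cup A_j$.
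\end{proof}

If $\phi_1,\dots,\phi_N$ take values in $[\varepsilon,1-\varepsilon]$, then under $\Part$ the formula $\bigvee_i(p_i\land\phi_i)$ agrees almost surely with $\phi_i$ on~$A_i$. We say that it arises by \emph{filling} $A_i$ with~$\phi_i$. Whenever we fill cells, we tacitly include $\Part$, with $\varepsilon$ small enough and $N$ a large multiple of the relevant denominators.

Two points $(\alpha,u)$ and $(\alpha',u')$ are \emph{opposed} if $(\alpha-\alpha')(u-u')<0$, and two sets are opposed if every point of one is opposed to every point of the other. A \emph{window} is a non-degenerate closed rectangle in $(0,1)^2$ with rational corners. A \emph{support point} is a point of the support of $\nu$ in $(0,1)^2$. Opposed windows make the modality compute a sum.

\begin{lemma}\label{lem:windows}
Let $W_j=I_j\times[u_j,u_j']$ be finitely many pairwise opposed windows. Assign to $W_j$ the cells $A_i$ with $Nu_j<i\le Nu_j'$, and let $D_j$ be their union. The remaining cells can be filled with rational constants so that the following holds for some real number~$K$. If $\phi$ arises by filling the cells of each $W_j$ with formulas taking values in $I_j$, then
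\[
\hs\phi=K+\sum_j\int_{I_j}k\bigl(\alpha,\,u_j+P(D_j\cap\{\phi\ge\alpha\})\bigr)\,d\alpha .
\]
\end{lemma}

\begin{proof}
Number the windows by increasing $u_j$, so that $I_1>I_2>\cdots$. Fill the cells before those of $W_1$ with $\max I_1$, and the unassigned cells following those of $W_j$ with $\min I_j$. For $\alpha$ in the interior of $I_j$, the event $\{\phi\ge\alpha\}$ contains all cells before $D_j$ and misses all cells after it. For $\alpha$ outside the intervals $I_j$, it is a union of cells that does not depend on the filling.
\end{proof}

We call the $j$-th integral the \emph{contribution} of~$W_j$. If $W_j$ is filled with a single constant running through $I_j$, its contribution runs continuously through an interval of length~$\nu(W_j)$.

\begin{lemma}\label{lem:opposed}
If $\hs$ is not a Sugeno modality, then every set of $\nu$-measure $1$ contains two opposed support points.
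\end{lemma}

\begin{proof}
There are $x,u$ with $C(x,u)<\min(x,h(u))$. As the marginals are atomless, the opposed sets $(0,x)\times(u,1)$ and $(x,1)\times(0,u)$ have measures $x-C(x,u)>0$ and $h(u)-C(x,u)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(\ref{it:corule})]
Take two opposed windows of positive measure. If they are filled with numbers $y$ and $z$, the resulting $\phi$ satisfies $\hs\phi=K+F_1(y)+F_2(z)$, where $F_1,F_2$ are continuous and non-constant. Choose a rational $c$ in the interior of the range of this sum. The equation $K+F_1(y)+F_2(z)=c$ has infinitely many solutions $(y_i,z_i)$ with pairwise distinct values~$F_1(y_i)$.

Form a premise from $\Part$ and $\hs\phi=c$ by replacing each modal argument with a variable. Fix step functions meeting $\Part$, and let $X$ be the finite set of their common steps. Evaluating the modal arguments gives valuations $\tau_{y,z}$ on $X$. By Lemmas~\ref{lem:part} and~\ref{lem:windows}, $\tau_{y,z}$ satisfies the premise under some distribution iff $K+F_1(y)+F_2(z)=c$.

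A finite set of co-rules mentions finitely many intervals, so there are $i\ne j$ such that $y_i$ and $y_j$ belong to the same ones. Then $\tau_{y_i,z_i}$ and $\tau_{y_j,z_i}$ realize the same conclusions. Only the first can satisfy the premise, so the co-rules cannot be both sound and complete.
\end{proof}

\section{A Test for Constancy}\label{sec:const}

Throughout this section, $\hs$ is neither a Sugeno modality nor~$\E$. We first locate a point at which $k$ is not affine in~$u$ and which is opposed to other parts of~$\nu$.

\begin{lemma}\label{lem:shape}
There are an open rectangle $I^\circ\times U^\circ\subseteq(0,1)^2$, a continuous function $\gamma\colon I^\circ\to U^\circ$, and a point $z=(\alpha_*,u_*)$ on its graph such that one of the following holds.
\begin{itemize}
\item[(A)] The functions $k(\alpha,\cdot)$ for $\alpha\in I^\circ$ are all strictly convex on $U^\circ$, or all strictly concave.
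\item[(B)] On the rectangle,
\[
k(\alpha,u)=\beta(\alpha)+\varrho(\alpha)u+\kappa(\alpha)\max(0,u-\gamma(\alpha))+j(\alpha)[u\ge\gamma(\alpha)],
\]
where $j\ge0$, and $\kappa$ is everywhere positive or everywhere negative.
\item[(C)] The same formula holds with $\kappa=0$ and $j>0$. Moreover, on $I^\circ\times[0,1]$,
\begin{equation}\label{eq:jumps}
k(\alpha,u)=\varrho(\alpha)u+\textstyle\sum_i j_i(\alpha)[u\ge\gamma_i(\alpha)]
\end{equation}
for finitely many continuous $\gamma_i\colon I^\circ\to(0,1)$, where $\varrho\ge0$ is continuously differentiable and $\sum_ij_i=1-\varrho>0$.
\end{itemize}
In addition, either there are two support points opposed to each other and to $z$, or (C) holds with $\varrho=0$ and there is one support point opposed to~$z$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:cells}. If $\partial^2k/\partial u^2\ne0$ somewhere in a band, we obtain (A) with constant~$\gamma$. The density is then non-negative and strictly monotone in $u$, hence positive on the rectangle.

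Otherwise, $k(\alpha,\cdot)$ is affine on each band. Subdivide the columns so that the slopes, the differences of adjacent slopes, and the jumps along the curves are continuously differentiable and of constant sign. If two adjacent slopes differ, we obtain (B), and the density is positive on one of the two bands. If no adjacent slopes differ, then $k$ has the form~\eqref{eq:jumps} over each column. As $\hs\ne\E$, some column has a jump, and (C) holds around every point of a jump curve. If some column with a jump has $\varrho>0$, choose $z$ on a jump curve there.

In all cases treated so far, the density is positive near a point vertically above or below~$z$. A neighbourhood of that point contains two support points as required.

In the remaining case, each column has either $\varrho=0$, or $\varrho=1$ and no jumps. If a column of the second kind exists, then the whole strip above it lies in the support, and contains a point opposed to any given $z$ on a jump curve. If not, $\nu$ is concentrated on the jump curves, and Lemma~\ref{lem:opposed} provides $z$ and a point opposed to it.
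\end{proof}

The test will be based on the second difference
\[
\Delta_mf(r,s)=f(m)+f(m-r+s)-f(m-r)-f(m+s)\qquad(r,s\ge0).
\]
It vanishes if $rs=0$ or $f$ is affine. If $f$ is convex, then $\Delta_mf\le0$, and the inequality is strict when $r,s>0$ and $f$ is not affine on $[m-r,m+s]$. For the step function $f(u)=[u\ge\gamma]$,
\begin{equation}\label{eq:step}
\Delta_mf(r,s)=\begin{cases}\phantom{-}[\,m-r<\gamma\le m-r+s\,]&\text{if }m>\gamma,\\
-[\,m-r+s<\gamma\le m+s\,]&\text{if }m<\gamma.\end{cases}
\end{equation}

\begin{example}
In the running example, $\Delta_mk(\alpha,\cdot)(r,s)=-2rs$. Below, $r$ is the mass on which a formula is less than $\alpha$ within one block of successors, and $s$ is the mass on which it is at least $\alpha$ within another. So the integral of the second difference over $\alpha$ vanishes iff, almost surely, no value on the first block is smaller than a value on the second. Requiring this for both orders of the blocks makes the formula constant on their union.
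\end{example}

\begin{theorem}\label{thm:const}
For every $\eta>0$, there is a test $\Const_\eta(\phi)$ that can be met whenever $\phi$ is constant on the successors, and that forces $P(\phi=y)\ge1-\eta$ for some $y\in[0,1]$. In cases (A) and (B), it forces $P(\phi=y)=1$ for some~$y$.
\end{theorem}

\begin{proof}
We may assume $\eta<\frac12$.

\emph{Parameters.} Surround the one or two support points of Lemma~\ref{lem:shape} by \emph{auxiliary windows} of positive measure, so small that they and a rectangular neighbourhood $Z\subseteq I^\circ\times U^\circ$ of $z$ are pairwise opposed. Choose $\delta=1/n$, with $n\ge2$, such that $\{\alpha_*\}\times[u_*-2\delta,u_*+2\delta]\subseteq Z$. Put $\zeta=\eta\delta/2$, so that $3\zeta<\delta$. Choose rationals $m^-<u_*<m^+$ with $m^+-m^-<\zeta$. Finally, choose a rational interval $I=[a,b]$ around $\alpha_*$, of length $\ell$, so short that
\begin{itemize}
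\item both windows $I\times[m^\pm-\delta,m^\pm+\delta]$ lie in $Z$;
\item $m^-<\gamma<m^+$ on $I$; and
\item each auxiliary window has measure at least $2\ell$.
\end{itemize}
Group the cells of $\Part$ into blocks $B_1,\dots,B_n$ of probability~$\delta$. For now, assume that $\phi$ takes values in~$I$.

\emph{The test.} Let $m\in\{m^-,m^+\}$ and $l\ne l'$. Renumber the cells so that those of the window $I\times[m-\delta,m+\delta]$ make up $B_l\cup B_{l'}$. Write $V(t,t')$ for the contribution of this window when $B_l$ is filled with $t\in\{b,\phi\}$ and $B_{l'}$ with $t'\in\{a,\phi\}$. Put
\[
s_l(\alpha)=P(B_l\cap\{\phi\ge\alpha\}),\qquad r_l(\alpha)=\delta-s_l(\alpha).
\]
We want to impose the condition
\begin{equation}\label{eq:key}
V(b,a)+V(\phi,\phi)-V(\phi,a)-V(b,\phi)=\int_I\Delta_mk(\alpha,\cdot)\bigl(r_l(\alpha),s_{l'}(\alpha)\bigr)\,d\alpha=0,
\end{equation}
in which the first equality holds by definition.

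Suppose there are two auxiliary windows. Fill them with clipped auxiliary atoms $w_t$ and $w'_{t'}$, respectively, and call their contributions $X_t$ and~$Y_{t'}$. By Lemma~\ref{lem:windows}, for rational $c$ the four conditions
\[
K+V(t,t')+X_t+Y_{t'}=c\qquad(t\in\{b,\phi\},\ t'\in\{a,\phi\})
\]
form a test. Their alternating sum is~\eqref{eq:key}. For the converse, note that $V$ takes values in $[0,\ell]$, and that $X_t$ and $Y_{t'}$ can be chosen freely within distance $\ell$ of fixed numbers $X^*$ and~$Y^*$. Take $c$ in $K+X^*+Y^*+[0,\ell]$. Whenever~\eqref{eq:key} holds, we meet the test by putting
\[
X_t=c-K-Y^*-V(t,a),\qquad Y_a=Y^*,\qquad Y_\phi=Y^*+V(b,a)-V(b,\phi).
\]

If there is only one auxiliary window, then $k(\alpha,\cdot)$ is constant on either side of $\gamma(\alpha)$ within~$U^\circ$. So two terms of~\eqref{eq:key} cancel, leaving $V(\phi,\phi)=V(\phi,a)$ for $m=m^+$ and $V(\phi,\phi)=V(b,\phi)$ for $m=m^-$. We impose such an equation $V=V'$ in the same way, by the test $K+V+X=c=K+V'+X$ with a single auxiliary atom.

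We impose~\eqref{eq:key} for both values of $m$ and all ordered pairs $l\ne l'$. If $\phi$ is constant, then $r_ls_{l'}=0$ everywhere, so all these tests can be met.

\emph{What the test forces.} An integrand of constant sign in~\eqref{eq:key} vanishes almost everywhere. The statements below are meant for almost all $\alpha\in I$ and all $l\ne l'$, with $r=r_l(\alpha)$ and $s=s_{l'}(\alpha)$. We use the following observation.
\begin{quote}
$(\dagger)$ Let $0\le\rho,\sigma<\delta/2$. If $r_l\le\rho$ or $s_{l'}\le\sigma$ for all $l\ne l'$, then all $r_l$ are at most $\rho$, or all $s_l$ are at most~$\sigma$.
\end{quote}
Indeed, if $s_{l'}>\sigma$, then $r_l\le\rho$ for all $l\ne l'$. Any such $l$ has $s_l>\sigma$, whence also $r_{l'}\le\rho$.

In case (A), we obtain $rs=0$. By $(\dagger)$, $P(\phi\ge\alpha)\in\{0,1\}$.

In case (B), the integrand is the sum of a $\kappa$-term and a $j$-term. Suppose $\kappa>0$. For $m=m^-$, both terms are non-positive, so both vanish. Vanishing of the $\kappa$-term gives $r=0$ or $s\le\zeta$, since otherwise $\gamma\in(m^--r,m^-+s)$. By $(\dagger)$, either all $r_l$ are zero or all $s_l$ are at most~$\zeta$. Now take $m=m^+$. By~\eqref{eq:step}, the $j$-term vanishes in both alternatives; in the second, this is because
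\[
m^+-r+s\le m^+-\delta+2\zeta<m^+-\zeta<\gamma .
\]
Hence the $\kappa$-term vanishes too. In the second alternative we have $r>\zeta$, so this forces $s=0$. Thus $P(\phi\ge\alpha)\in\{0,1\}$.

If $\kappa<0$, we use the two centres in the opposite order. For $m=m^+$, both terms are non-negative, which gives $s=0$ or $r\le\zeta$. So all $s_l$ are zero or all $r_l$ are at most~$\zeta$. For $m=m^-$, the $j$-term then vanishes, in the second alternative because $m^--r+s\ge m^-+\delta-2\zeta>\gamma$. In that alternative $s>\zeta$, so the $\kappa$-term forces $r=0$. Again $P(\phi\ge\alpha)\in\{0,1\}$.

In case (C), both expressions in~\eqref{eq:step} vanish. Suppose $r,s>\zeta$. Then $m^+-r<\gamma$, so $\gamma>m^+-r+s$ and therefore $r>s$. Also $\gamma\le m^-+s$, so $m^--r+s\ge\gamma$ and therefore $s>r$, a contradiction. By $(\dagger)$ with $\rho=\sigma=\zeta$,
\begin{equation}\label{eq:gap}
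P(\phi\ge\alpha)\le\eta/2\quad\text{or}\quad P(\phi\ge\alpha)\ge1-\eta/2 .
\end{equation}

\emph{Arbitrary ranges.} For general $\phi$, apply the construction to each formula $((\phi\ominus i\ell)\land\ell)\oplus a$ with $0\le i<1/\ell$. Then~\eqref{eq:gap} holds for almost all $\alpha\in[0,1]$, in cases (A) and (B) even with $0$ in place of~$\eta$. Let $y$ be the largest $\alpha$ satisfying the second alternative of~\eqref{eq:gap}. Then $P(\phi\ge y)\ge1-\eta/2$ and $P(\phi>y)\le\eta/2$, which proves the claim.
\end{proof}

\section{Computing with Truth Values}\label{sec:arith}

In this section we assume only that $\hs\ne\E$, and we allow equations. A number $y$ is the \emph{typical value} of $\phi$ if $P(\phi=y)>\frac34$.

\begin{lemma}\label{lem:arith}
There are a rational interval $I=[a,b]\subseteq(0,1)$, an increasing homeomorphism $x\mapsto\hat x$ from $I$ to $[0,1]$, and an injective map $J\colon I\to I$ with the following properties.
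\begin{enumerate}
\item Some specification forces the atoms $x,y,z$ to lie in $I$ and satisfy $\hat x+\hat y=\hat z$, and can be met whenever they do.
\item Some specification $\Read(x,v)$ forces the atom $v$ to have a typical value $y$, and forces $x=J(y)$ if $y\in I$. It can be met whenever $v$ has a constant value $y\in I$ on the successors and $x=J(y)$.
\item The map $\hat J\colon\hat y\mapsto\widehat{J(y)}$ fixes $0$, is twice continuously differentiable, and has positive derivative.
\end{enumerate}
Both specifications have modal depth one. If $\hs$ is $\G$ or is not a Sugeno modality, then $\hat x=(x-a)/(b-a)$.
\end{lemma}

\begin{proof}
\emph{Sugeno modalities.} Choose $I$ so that each of its points has exactly one preimage under~$h$. Write $h^{-1}(I)=[u_0,u_1]\subseteq(0,1)$, put $\hat x=(h^{-1}(x)-u_0)/(u_1-u_0)$, and let $J$ be the identity. Take $\varepsilon$ with $I\subseteq[\varepsilon,1-\varepsilon]$. For each auxiliary atom $q$ below, we impose $\Null(q\land\neg q)$ and write $Q=\{q\text{ high}\}$. By~\eqref{eq:sugeno}, for $x\in I$ we have $\hs q=x$ iff $P(Q)=h^{-1}(x)$. So addition is specified by $x,y,z\in I$ and
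\[
\hs(q\land q')=a,\qquad\hs q=x,\qquad\hs q'=y,\qquad\hs(q\lor q')=z,
\]
since $P(Q\cap Q')+P(Q\cup Q')=P(Q)+P(Q')$.

For $\Read$, take $N$ with $1/N\le\min(u_0,1-u_1)$. Impose $x\in I$, $\Null(\neg\bigvee_iq_i)$, $\Null(\bigwedge_iq_i)$, and
\[
\hs q_i=\hs(q_i\land v)=\hs(q_i\lor v)=x\qquad(1\le i\le N).
\]
By~\eqref{eq:sugeno}, $P(Q_i\cap\{v\ge x\})\ge P(Q_i)\ge P(Q_i\cup\{v>x\})$. Thus, almost surely, $v\ge x$ on $Q_i$ and $v\le x$ off~$Q_i$. Almost every successor lies inside one $Q_i$ and outside another, so $v=x$ almost surely. Conversely, if $v$ has constant value $x$, let $q_i$ indicate the interval $[i/N,\,i/N+h^{-1}(x))$ modulo~$1$.

\emph{Other modalities.} Put $\hat x=(x-a)/(b-a)$, with $I$ still to be chosen. Take two opposed windows of positive measure, and let $\phi(w,w')$ arise by filling them with the clipped atoms $w$ and~$w'$. Then $\hs\phi(w,w')=K+X(w)+Y(w')$, where $X$ and $Y$ are the contributions. Choose $X^*,Y^*$ in the lower halves of their ranges such that $c=K+X^*+Y^*$ is rational. Let $b-a$ be at most half the measure of either window. Then addition is specified by $x,y,z\in I$ and
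\begin{align*}
\hs\phi(w_0,w_0')&=c,&\hs\phi(w_1,w_0')&=x+(c-a),\\
\hs\phi(w_0,w_1')&=y+(c-a),&\hs\phi(w_1,w_1')&=z+(c-a).
\end{align*}
The right-hand sides are rational shifts that stay within $[0,1]$. The alternating sum of the equations gives $\hat x+\hat y=\hat z$. Conversely, they are met with contributions $X^*$, $X^*+x-a$ and $Y^*$, $Y^*+y-a$.

In cases (A) and (B) of Lemma~\ref{lem:shape}, let $J$ be the identity, and let $\Read$ consist of $\Const_{1/5}(v)$ and $x=\hs v$.

In case (C), choose $I\subseteq I^\circ$, and take $\eta<\frac14$ and $N$ such that $\max(\eta,1/N)<\gamma_i<1-\eta$ on $I$ for all curves in~\eqref{eq:jumps}. Impose $\Const_\eta(v)$. Let $\psi$ be $v$ clipped to $I$, and let $\psi_l$ arise by filling the cell $A_l$ with $\psi$ and all other cells with~$a$. If $v$ has typical value $y\in I$, then~\eqref{eq:jumps} gives
\begin{align*}
\hs\psi&=a+\int_I\varrho(\alpha)P(\psi\ge\alpha)\,d\alpha+\int_a^y(1-\varrho(\alpha))\,d\alpha,\\
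\hs\psi_l&=a+\int_I\varrho(\alpha)P(A_l\cap\{\psi\ge\alpha\})\,d\alpha .
\end{align*}
Put $J(y)=a+\int_a^y(1-\varrho(\alpha))\,d\alpha$. This map sends $I$ into $I$ and satisfies the third claim. Moreover, $x=J(y)$ is equivalent to $(x-a)+\sum_l(\hs\psi_l-a)=\hs\psi-a$. We specify this by naming the modal formulas with auxiliary atoms and performing $N$ additions.
\end{proof}

Call a relation on $[0,1]$ \emph{specifiable} if some specification forces it for the normalized values $\hat x$ of given atoms, and can be met whenever it holds. Addition, the constants $0$ and $1$, and the order (via $x\land y=x$) are specifiable. Specifiable relations are closed under conjunction and projection. They are also closed under disjunction: Take an auxiliary atom $e$ with $e\land\neg e=0$, and conjoin both sides of each equation, including the test $\theta=1$, with $e$ in the first specification and with $\neg e$ in the second. In particular, rational constants and multiplication by a fixed rational in $[0,1]$ are specifiable.

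\section{NExpTime-Hardness}\label{sec:nexp}

Assume again that $\hs$ is neither a Sugeno modality nor~$\E$. A state cannot test an equation between its own truth values, but we show that its predecessor can. To keep iterated constructions polynomial, the nested part of a specification must be used only once.

\begin{lemma}\label{lem:both}
There are $\beta>0$, a test $\Both(\theta)$ that includes $\Part$ and contains $\theta$ exactly once, and a union $L$ of cells with the following properties. The test forces both $L$ and its complement to meet $\{\theta=1\}$ in probability greater than~$\beta$. It can be met, for any partition into equally likely cells, if $\theta=1$ at all successors.
\end{lemma}

\begin{proof}
The function $\tau(\alpha)=\min\{u\mid k(\alpha,u)=1\}$ is definable and positive on the columns, hence continuous and positive near some rational $b\in(0,1)$. Choose rationals $a\in(0,b)$ and $u\le1$ such that $\tau\le u$ on $[a,b]$ and $u<\frac32\tau(b)$. Take $N$ such that $uN$ is even. Let $D$ be the union of the first $uN$ cells, and $L$ the union of the first $uN/2$. The test is
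\[
\hs\Bigl(a\lor\bigl((p_1\lor\dots\lor p_{uN})\land(\theta\ominus(1-b))\bigr)\Bigr)\ge b .
\]
Its left-hand side is $a+\int_a^bk(\alpha,P(D\cap\{\theta\ge\alpha+1-b\}))\,d\alpha$. So it holds iff $P(D\cap\{\theta\ge\alpha+1-b\})\ge\tau(\alpha)$ for almost all $\alpha\in[a,b]$. This is true if $\theta=1$ at all successors. Conversely, letting $\alpha$ tend to $b$ gives $P(D\cap\{\theta=1\})\ge\tau(b)>\frac23u$. Both halves of $D$ have probability $u/2$, so we can take $\beta=u/6$.
\end{proof}

A specification with a designated tuple $\bar x$ of atoms \emph{defines} the set of values of $\bar x$ at the states that satisfy it.

\begin{lemma}\label{lem:lift}
Fix $m$ and $n$. Let $S$ consist of a test $\theta=1$ and a set $E$ of at most $m$ equations, and let $S$ define $R\subseteq[0,1]^n$. Let $\bar v,\bar v'$ be $n$-tuples, possibly overlapping, of atoms not occurring in~$S$. We can construct in polynomial time a test $S^{\uparrow}$, whose size exceeds that of $\theta$ by an amount linear in the size of $E$, such that:
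\begin{enumerate}
\item $S^\uparrow$ forces the atoms in $\bar v$ and $\bar v'$ to have typical values, and forces both tuples of typical values to lie in~$R$;
\item for every assignment to these atoms that puts both tuples into $R$, some state satisfying $S^\uparrow$ has finitely many successors, all carrying this assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E_1=E\cup\{\bar x=\bar v\}$ and $E_2=E\cup\{\bar x=\bar v'\}$. We may assume that all sides of these equations take values in $[\frac14,\frac34]$, because the value of $\phi$ is determined by those of $(\phi\land\frac12)\oplus\frac14$ and $(\phi\lor\frac12)\ominus\frac14$. Write $\langle\phi,\psi\rangle$ for the result of filling the cells of $L$ with $\phi$ and the others with~$\psi$. The test $S^\uparrow$ consists of $\Both(\theta)$ and of $\Const_\eta$ applied to
\begin{itemize}
\item each atom in $\bar v$ and $\bar v'$;
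\item $\langle\phi,w\rangle$ and $\langle\psi,w\rangle$, for each equation $\phi=\psi$ in $E_1$;
\item $\langle w,\phi\rangle$ and $\langle w,\psi\rangle$, for each equation $\phi=\psi$ in $E_2$.
\end{itemize}
Here, each equation has its own auxiliary atom $w$, clipped to $[\frac14,\frac34]$. The number of these formulas is bounded by some $M$ depending only on $m$ and~$n$. We fix $\eta<\min(\frac14,\beta/M)$, so the size bound follows.

Suppose $S^\uparrow$ holds. By the union bound, there are successors $s_1\in L$ and $s_2\notin L$ of positive probability at which $\theta=1$ and all listed formulas take their typical values. For an equation in $E_1$, we obtain $\phi(s_1)=w(s_2)=\psi(s_1)$. Hence $s_1$ satisfies $S$, and its values of $\bar x$ are the typical values of~$\bar v$. The same argument applies to $s_2$ and~$\bar v'$.

Conversely, take states $s_1,s_2$ that satisfy $S$ with the two given tuples. Form a new state whose successors are copies of $s_1$ on $L$ and copies of $s_2$ elsewhere, all carrying the given assignment. Set each $w$ to the common value of the two sides of its equation at the relevant state. Then $\theta=1$ at all successors and all listed formulas are constant, so the tests can be met.
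\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(\ref{it:nexp})]
Fix a non-deterministic one-tape Turing machine with tape alphabet $\{0,1\}$ and blank $0$ that accepts a \NEXP-complete language, suitably encoded, within $2^d$ steps, where $d$ is polynomial in the input length. We assume that on acceptance it erases its tape and then idles in a unique accepting state.

We work in the normalized coordinates of Lemma~\ref{lem:arith}. Represent a half-tape $t_1t_2\dots$ by $\sum_i2t_i3^{-i}$. Pushing a symbol $t$ is the map $x\mapsto(x+2t)/3$. Its graph is specifiable, and the two push maps are injective with disjoint images. Represent a configuration by a triple, consisting of a rational code for the control state and the two half-tapes. The transition table yields a specifiable relation $\Step$ on triples, a finite disjunction of conjunctions of push relations and equalities. It relates the code of a configuration precisely to the codes of its successors. The initial and accepting configurations have rational codes $c_{\mathrm{in}}$ and $c_{\mathrm{acc}}$ of polynomial size.

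We construct specifications $S_0,\dots,S_d$, each with twelve designated atoms, such that $S_i$ defines the image of
\[
T_i=\{(c,c',c_{\mathrm{in}},c_{\mathrm{acc}})\mid(c,c')\in\Step^{2^i}\}\subseteq I^{12}
\]
under coordinatewise application of~$J^i$. For $S_0$, we take the specification of $\Step$ and fix the last two triples by a test. Given $S_i$, take fresh triples of atoms $v_1,\dots,v_5$ and form $S_i^\uparrow$ with
\[
\bar v=(v_1,v_2,v_4,v_5),\qquad\bar v'=(v_2,v_3,v_4,v_5).
\]
We obtain $S_{i+1}$ by adding twelve instances of $\Read$, which link new designated atoms to $(v_1,v_3,v_4,v_5)$. Since $J^i$ is injective, two tuples in $J^i(T_i)$ agree on the triple $v_2$ iff the underlying runs can be concatenated. So $S_{i+1}$ defines $J^{i+1}(T_{i+1})$ by Lemmas~\ref{lem:arith} and~\ref{lem:lift}.

Let $S$ extend $S_d$ by equating the first triple with the third and the second with the fourth. By injectivity of $J^d$, $S$ is satisfiable iff $(c_{\mathrm{in}},c_{\mathrm{acc}})\in\Step^{2^d}$, that is, iff the machine accepts. By Lemma~\ref{lem:lift}, the same holds for the test~$S^\uparrow$.

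The equations of $S_{i+1}$ are just those of the instances of $\Read$, so the number and size of the equations at each level are independent of the input. In particular, the same constancy test serves at every level. Each level adds a constant number of symbols, and the reduction takes polynomial time.
\end{proof}

\section{Global Assumptions}\label{sec:tbox}

A TBox can impose a specification at every state, so Lemma~\ref{lem:arith} is now directly available, also for Sugeno modalities. The remaining difficulty is that values are distorted by $J^{-1}$ whenever they pass to a successor. We therefore store data in \emph{ratios} of registers that tend to $0$, where the distortion is almost linear.

\begin{proof}[Proof of Theorem~\ref{thm:main}(\ref{it:tbox})]
We reduce from the non-halting problem for deterministic two-counter machines~\cite{Minsky67}. A configuration is a triple $(n_0,n_1,n_2)\in\mathbb N^3$, where $n_0$ is the control state, and the run starts in $(0,0,0)$. An instruction has a guard, made up of conditions $n_i=q$ and $n_i>0$, and adds constants $d_i$ to the~$n_i$. The machine halts when no guard holds.

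We work in normalized coordinates, with four atoms $e,x_0,x_1,x_2$ as registers. They \emph{represent} $(n_0,n_1,n_2)$ if $e>0$ and
\[
\tfrac12\,4^{-n_i}<x_i/e<2\cdot4^{-n_i}\qquad(i=0,1,2).
\]
In that case, $n_i=q$ iff $\frac124^{-q}e\le x_i$ and $\frac12x_i\le4^{-q}e$, and $n_i>0$ iff $x_i\le\frac12e$. These translated guards are specifiable.

Let $g=\hat J^{-1}$ and $\lambda=g'(0)>0$. By Lemma~\ref{lem:arith}, there is $M$ with $|\log(g(x)/\lambda x)|\le Mx$ for $0<x\le\hat J(1)$. Choose a rational $\sigma>0$ so small that each factor $f$ of the form $\sigma$ or $\sigma4^{-d_i}$ satisfies $f\le\hat J(1)$ and $g(fx)\le x/2$ for all $x\in[0,1]$. The TBox imposes the following, using four further atoms $e',x_0',x_1',x_2'$.
\begin{itemize}
\item For some instruction, the translated guard holds, $e'=\sigma e$, and $x_i'=\sigma4^{-d_i}x_i$ for all~$i$.
\item $\Read(r',r)$ holds for each register~$r$.
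\end{itemize}
The sequent gives all four registers the same rational truth value, whose normalization $e_0>0$ is so small that $4Me_0<\log2$.

Starting from these values, repeatedly apply the first item and replace each register $r$ with~$g(r')$. After $t$ steps, all registers are positive and at most $2^{-t}e_0$. In the next step, $\log(x_i/e)$ changes by $-d_i\log4$, up to an error of at most $2M2^{-t}e_0$. The errors sum to less than $\log2$. By induction, the sequence of register values is uniquely determined and represents the run of the machine.

In a model of the TBox, every state has a successor at which all four registers take their typical values $g(r')$, since each does so with probability greater than~$\frac34$. So if the sequent is satisfiable, the sequence never ends, and the machine does not halt.

Conversely, suppose the machine does not halt. Build a model in levels, where all states at level $t$ carry the $t$-th register values and the corresponding values of the other atoms evaluated at the current state. Their successors are finitely many states at level $t+1$, with the remaining auxiliary atoms chosen so that the specifications are met. This model satisfies the TBox, and its state at level $0$ satisfies the sequent.
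\end{proof}

\section{Case Studies}\label{sec:cases}

\paragraph*{Choquet integrals and mixtures}
For $C(x,u)=x\,h(u)$, the modality is the Choquet integral $\int_0^1h(P(\phi\ge\alpha))\,d\alpha$. This covers our running example, as well as the average over the worse half of the successors, where $h(u)=\max(0,2u-1)$. Since $h$ takes the value $\frac12$, none of these is a Sugeno modality. For $C(x,u)=\lambda\min(x,u)+(1-\lambda)xu$, we obtain $\lambda\G+(1-\lambda)\E$. All these modalities are monotone and non-expansive for the supremum norm.

\begin{corollary}
Over the non-expansive base, satisfiability is \NEXP-hard for every Choquet integral with a continuous semialgebraic distortion $h$ other than the identity, and for $\lambda\G+(1-\lambda)\E$ whenever $0<\lambda<1$.
\end{corollary}

Theorem~\ref{thm:main} also applies to the Frank, Clayton and Gumbel copulas, since the real exponential field is o-minimal~\cite{Wilkie96}.

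\paragraph*{The logic of `generally'}
For $\G$, undecidability does not even need shifts.

\begin{corollary}
Satisfiability under TBoxes is undecidable for formulas of modal depth one built from atoms, $0$, $\neg$, $\land$ and~$\G$.
\end{corollary}

\begin{proof}
Take $I=[\frac13,\frac23]$ in Lemma~\ref{lem:arith}. Replace $\Null(\phi)$ with the equation $\G\phi=0$, which by~\eqref{eq:sugeno} says that $\phi=0$ almost surely. Write all other bounds as equations using~$\land$. The only constants still needed besides $0$ and $1$ are $\frac13$ and $\frac23=\neg\frac13$. The equations $\G(\neg(p_1\lor p_2\lor p_3))=0$, $\G(p_i\land p_j)=0$ and $\G p_i=\G p_j$, for $i\ne j$, force $\G p_1=\frac13$.
\end{proof}

\paragraph*{The \L{}ukasiewicz base}
Now add the binary connective $\phi\oplus\psi$, interpreted as truncated addition.

\begin{theorem}\label{thm:luk}
Satisfiability of sequents in the \L{}ukasiewicz logic of $\G$ is \NEXP-complete.
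\end{theorem}

\begin{proof}
Membership is shown in the appendix. For hardness, note that $\phi=\psi$ holds iff $(\neg\phi\oplus\psi)\land(\neg\psi\oplus\phi)=1$, so every specification is now a test $\theta=1$. Let $\chi$ and $\chi'$ express $\bar x=\bar v$ and $\bar x=\bar v'$ in this way. In the reduction of Section~\ref{sec:nexp}, replace $S_i^\uparrow$ with
\[
\G q=\tfrac12,\qquad\G\bigl(\theta\land(q\lor\neg q)\land(\neg q\lor\chi)\land(q\lor\chi')\bigr)\ge1,
\]
where $\theta$ expresses~$S_i$. By~\eqref{eq:sugeno}, this says that almost all successors satisfy $S_i$, and that $q$ splits them into equally likely parts on which $\bar x=\bar v$ and $\bar x=\bar v'$, respectively. Add $\Read$ also for the triple $v_2$. For $\G$, $\Read$ makes its second argument almost surely constant, so $S_{i+1}$ again defines $T_{i+1}$. The final specification $S$ is already a test, and has polynomial size because $\theta$ is used once per level.
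\end{proof}

\section{Conclusions and Future Work}

Among the tame integral modalities, the Sugeno integrals are the only ones that can have co-rule schemes, and every other one except possibly the expectation is \NEXP-hard. Thus, unless $\PSPACE=\NEXP$, non-expansiveness of connectives and modalities does not by itself give a \PSPACE{} bound. Even for \emph{generally}, the bound depends on truth values being compared only with constants. Comparing them with each other leads to \NEXP-completeness when done by \L{}ukasiewicz connectives, and to undecidability when done by a TBox.

Our reductions use exact constraints, and we have not shown hardness for sequents with only strict bounds. We also give no upper bound for the modalities in Theorem~\ref{thm:main}(\ref{it:nexp}); it would be interesting to know whether satisfiability is decidable whenever $C$ is semialgebraic over~$\mathbb Q$. Finally, continuity of $h$ excludes the quantile modalities of quantitative fuzzy $\ALC$~\cite{SP11,GSW27}, whose behaviour under TBoxes is not covered by our results.

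\begin{thebibliography}{99}

\bibitem{BDP15} S.~Borgwardt, F.~Distel, and R.~Pe\~naloza. The limits of decidability in fuzzy description logics with general concept inclusions. \emph{Artificial Intelligence}, 218:23--55, 2015.

\bibitem{BW05} F.~van Breugel and J.~Worrell. A behavioural pseudometric for probabilistic transition systems. \emph{Theoretical Computer Science}, 331(1):115--142, 2005.

\bibitem{Canny88} J.~Canny. Some algebraic and geometric computations in PSPACE. In \emph{STOC 1988}, pages 460--467.

\bibitem{CS11} M.~Cerami and U.~Straccia. On the undecidability of fuzzy description logics with GCIs with \L{}ukasiewicz t-norm. arXiv:1107.4212, 2011.

\bibitem{CM13} M.~Couceiro and J.-L.~Marichal. Discrete integrals based on comonotonic modularity. arXiv:1304.3042, 2013.

\bibitem{DM96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84(2):497--540, 1996.

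\bibitem{ForsterEA26} J.~Forster, L.~Schr\"oder, P.~Wild, B.~K\"onig, and P.~Nora. Threshold-based behavioural distances. In \emph{CONCUR 2026}, LIPIcs 391, pages 35:1--35:19.

\bibitem{GSW25} S.~Gebhart, L.~Schr\"oder, and P.~Wild. Non-expansive fuzzy $\ALC$. In \emph{IJCAI 2025}, pages 4509--4517. arXiv:2505.09416.

\bibitem{GSW27} S.~Gebhart, L.~Schr\"oder, and P.~Wild. Non-expansive quantitative coalgebraic logic. In \emph{CSL 2027}. Full version: arXiv:2510.11080.

\bibitem{GJ88} J.~Green and B.~Jullien. Ordinal independence in nonlinear utility theory. \emph{Journal of Risk and Uncertainty}, 1:355--387, 1988.

\bibitem{KMP10} E.~P.~Klement, R.~Mesiar, and E.~Pap. A universal integral as common frame for Choquet and Sugeno integral. \emph{IEEE Transactions on Fuzzy Systems}, 18(1):178--187, 2010.

\bibitem{Minsky67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

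\bibitem{Savitch70} W.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{SP11} L.~Schr\"oder and D.~Pattinson. Description logics and fuzzy probability. In \emph{IJCAI 2011}, pages 1075--1081.

\bibitem{Segal93} U.~Segal. The measure representation: A correction. \emph{Journal of Risk and Uncertainty}, 6:99--107, 1993.

\bibitem{SS95} H.~Siegelmann and E.~Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50(1):132--150, 1995.

\bibitem{Sugeno74} M.~Sugeno. \emph{Theory of Fuzzy Integrals and Its Applications}. PhD thesis, Tokyo Institute of Technology, 1974.

\bibitem{WildEA26} P.~Wild, L.~Schr\"oder, K.~Messing, B.~K\"onig, and J.~Forster. Generalized Kantorovich-Rubinstein duality beyond Hausdorff and Kantorovich. In \emph{FoSSaCS 2026}, LNCS 16503, pages 636--657.

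\bibitem{Wilkie96} A.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9(4):1051--1094, 1996.

\end{thebibliography}

\appendix
\section{Appendix: Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
By smooth cell decomposition~\cite[Section~4]{DM96}, there are finitely many columns and definable continuous curves such that $C$ is three times continuously differentiable on the bands. Its mixed partial derivative is the density of $\nu$ there.

For each rational $u$, we have $k(\alpha,u)=\partial_xC(\alpha,u)$ for almost all~$\alpha$. By right-continuity, for almost all $\alpha$ this equation holds for every $u$ with $(\alpha,u)$ in a band, and on the curves other than $u=1$ the value of $k$ is the limit from above. Since the second marginal has no atoms at $0$ and $1$, also $k(\alpha,0)=0$ and $\lim_{u\uparrow1}k(\alpha,u)=1$ for almost all~$\alpha$.

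So after a change on a null set of values $\alpha$, which does not affect $\hs$, the function $k$ is obtained from $\partial_xC$ by one-sided limits, and hence is definable. The set of $\alpha$ for which $k(\alpha,\cdot)$ is not a distribution function with the stated boundary values is definable and null, hence finite. We remove these points from the columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(\ref{it:pspace})]
We follow the proof for $\G$ in~\cite[Section~5]{GSW27}. Consider a premise with $n$ constraints. If one of its intervals is empty, we use no co-rules. Otherwise, by~\eqref{eq:sugeno}, the premise is equivalent to $2n$ inequalities, each comparing a number $h(P(v\rhd c))$ with an endpoint~$c$. The \emph{type} of a successor is the vector in $\{0,1\}^{2n}$ recording which of the conditions $v\rhd c$ it satisfies. Each type describes a product of intervals whose endpoints are $0$, $1$ or endpoints of the premise.

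Call a set of at most $2n+1$ types \emph{feasible} if some convex combination of them, read as a vector of probabilities, satisfies the inequalities. Take one co-rule for each feasible set, with its types as conclusions. Soundness follows by placing the weights on points that realize the conclusions. For completeness, the vector of probabilities in a model of the premise is a convex combination of realized types, and by Carath\'eodory's theorem $2n+1$ of these suffice.

There are at most exponentially many sets of this size. Since $h$ is a fixed function that is semialgebraic over $\mathbb Q$, feasibility is expressed by an existential sentence over the reals of polynomial size. Such sentences are decidable in polynomial space~\cite{Canny88}. So we can enumerate the co-rules and their conclusions in polynomial space.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:luk}]
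Let $\G\phi_1,\dots,\G\phi_n$ be the modal subformulas of the sequent, and let $c_1,\dots,c_n$ be their values at some state. By~\eqref{eq:sugeno}, these values survive any change of the successor distribution that preserves the $2n$ numbers $P(\phi_i\ge c_i)$ and $P(\phi_i>c_i)$. By Carath\'eodory's theorem, this can be achieved with at most $2n+1$ of the successors. By induction on the modal depth $d$, a satisfiable sequent therefore holds at the root of a tree of depth $d$ and branching at most $2n+1$, with loops at the leaves.

For successors $s_j$ with probabilities $\mu_j$, we have
\[
\G\phi=\max_j\,\min\Bigl(\phi(s_j),\ \sum_{j':\,\phi(s_{j'})\ge\phi(s_j)}\mu_{j'}\Bigr).
\]
Guess the tree, the order of the values of each subformula among siblings, and the active case of each minimum, maximum and truncation. What remains is an exponential-size system of strict and non-strict rational linear inequalities in the truth values and probabilities. Its feasibility can be decided in time polynomial in its size.
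\end{proof}

\end{document}
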